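# Proof-of-Learning with Byzantine Security: Vanishing Overhead for Large Batches with Decaying Gradient Spectra

Claude

*Autonomous unpublished manuscript*

## Abstract

Proof-of-Learning (PoL) aims to replace the hash puzzles of a blockchain by model training. Replaying a sample of training steps is cheap, but it usually misses a single forged step, and one step is enough to replace the model. Zhao et al. described the obstacle as a trilemma among security, efficiency and controllable difficulty, and responded by restricting security to rational provers.

We obtain all three properties when gradients are bounded and exactly reproducible, batches are large, and the gradient spectrum decays. We replace the batch gradient by an unbiased seeded rounding, and audit each step in inverse proportion to its distance from a rounding boundary. For every loss, optimizer and training length, even an unbounded prover gets a model other than the *unique designated model* accepted with probability at most $e^{-\kappa}$. The certificate is a single message containing no weights. If the eigenvalues of the gradient second-moment matrices have uniformly vanishing tails, then, for fixed $\kappa$ and growing batch size $B$, the verifier recomputes an expected $o(1)$ fraction of the gradients and the added variance is $o(1/B)$, whatever the model size. With power-law decay and any quasi-linear-time SNARK, this gives a succinct proof of training at $1+o(1)$ times the cost of training. Finally, for certifying one step in dimension $d$ with $m\le B/40$ black-box gradient queries, the least possible added variance is $\min\{d,m\}/m^2$ up to polylogarithmic factors. The mechanism attaining this last bound is not time-efficient. Our efficiency results are asymptotic.

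## 1 Introduction

A Proof-of-Learning mechanism pays a *prover* for training a model, after a *verifier* has checked a certificate of the training [2]. Zhao et al. [1] ask for three properties:

1. **Security.** Dishonest training should provably fail verification.
2. **Efficiency.** Verification should cost little compared with training.
3. **Controllable difficulty.** The amount of work should be predictable and adjustable.

Their *Trilemma of Proof-of-Learning* is the observation that these are hard to achieve together against arbitrary, or *Byzantine*, provers. They therefore fix the training randomness by a designated seed, replay a few random stages, and prove that cheating to save computation does not pay.

This leaves two gaps. A prover may value a corrupted model more than the reward, a case that [1] discusses and leaves for future work. The analysis also assumes that cheating in one stage does not make later stages cheaper, and this can fail. In a two-layer ReLU network, a prover can forge one stage that sets both weight matrices and the hidden biases to zero. Only the output bias has a nonzero gradient afterwards, so all later stages are valid and nearly free. Replaying $\alpha$ of $T$ stages finds the forgery with probability at most $\alpha/T$.

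Both gaps close if only one model can pass verification.

> **Question.** Can a verifier who repeats a vanishing fraction of the training be sure that the model is exactly the one designated by the seed?

For unmodified stochastic gradient descent (SGD) with black-box gradients, the answer is no, since every example affects the result. We therefore round the batch gradient on a randomly shifted grid. If the claimed gradient is at distance $\Delta$ from every rounding boundary, its rounded value can be wrong only if an $\Omega(\Delta)$ fraction of the claims are false. So $O(\kappa/\Delta)$ random checks certify it exactly. The grid needs to be only slightly finer than the sampling noise, which has size $B^{-1/2}$. In fixed dimension, about $\sqrt B$ checks therefore certify a step that took $B$ gradients.

Our contributions are as follows. All assume deterministic gradients of bounded norm.

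1. **Byzantine security.** A one-message certificate determines the whole trajectory with error $e^{-\kappa}$. This needs no convexity, smoothness or cryptography, and holds for every task and seed (Theorem 6.1).
2. **Vanishing overhead at any model size.** Under uniform spectral decay, both the verification overhead and $B$ times the added variance tend to zero as $B\to\infty$ (Theorem 6.2). Difficulty is measured by the amount of correctly performed work, as in [1].
3. **Succinct proofs at cost $1+o(1)$.** Under power-law decay and for large enough batches, a generic SNARK applied to our verifier costs less than a vanishing fraction of training, for any architecture (Theorem 6.5).
4. **The optimal trade-off.** For one step with black-box gradients, we prove matching bounds up to polylogarithmic factors (Theorems 7.1 and 7.2). In particular, the trilemma is real for this problem in the worst case once $d=\Omega(B)$.

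## 2 Background and Related Work

### 2.1 Verification of Training

The original PoL of Jia et al. [2] replays the largest updates and allows a numerical tolerance. Both features have been attacked [3, 4]. Fang et al. [4] identify *representativeness* as a missing ingredient: checking a small part of the computation should imply that all of it is valid. Our mechanism has this property because it changes the update rule and checks a small part of *every* step.

Sampled replay is used in [1, 5] and in recent auditing systems [6, 7, 8]. Its detection probability depends on how many steps are forged. Replication with dispute resolution [9, 10] identifies the correct model, but needs a second full run. Bitwise reproducibility, which we assume, has been implemented in [9, 10, 11]. Rounding appears in [9] for that purpose, and does not reduce recomputation there.

Cryptographic proofs of training [12] prove every operation, at a large multiplicative cost. Overhead $1+o(1)$ is known for algebraically structured tasks such as matrix multiplication [13, 14]. We use no algebraic structure of the gradient computation.

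| Approach | One forged step | Extra work / training | Update rule |
|---|---|---|---|
| Sampled replay [1, 5] | usually missed | $o(1)$ | unchanged |
| Replication [9, 10] | caught by an honest replica | at least $1$ | unchanged |
| Generic SNARK | caught | $\mathrm{poly}(\kappa,\log \text{time})$ | unchanged |
| This paper | caught | $o(1)$ for large batches and decaying spectra | rounded, unbiased |

*Table 1: Approaches to verifying training.*

### 2.2 Approximate and Unique Answers

Sublinear proofs that a sum is *approximately* right go back to Ergün, Kumar and Rubinfeld [15]. Couteau, Melissaris and Paris [16] verify a scalar mean to accuracy $\epsilon$ with $O(1/\epsilon)$ evaluations, against the prover's $O(1/\epsilon^2)$. Ngo and Kim [17] give non-interactive certificates for adaptive statistical-query algorithms, with savings in samples rather than time. These protocols let the prover choose each answer within a tolerance. In non-convex training, such choices can steer the final model. We require a unique answer, as in pseudo-deterministic proofs [18].

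### 2.3 Origins of the Techniques

Random shifts make approximate answers canonical in derandomization [19] and replicable learning [20, 21], and stochastic rounding is standard in low-precision training [22]. Sample sizes inversely proportional to a reported margin come from risk-limiting election audits [23].

Section 5 uses the regression estimator of survey sampling [24]. A similar split of gradients is used for privacy in [25], and the leave-one-out argument in its analysis is standard for ridge regression [26]. Section 7 uses the Poisson representation of sampling [27, 28]. Our contribution is to obtain exact certificates of training from these tools, and to determine their cost.

## 3 Preliminaries

### 3.1 Modeling of Training Tasks

A task has $n$ examples, an initial state $w_0$, and deterministic update maps $\Phi_1,\dots,\Phi_T$. The state contains the weights and any optimizer memory. Example $i$ has a deterministic gradient $g(w,i)\in\mathbb R^d$ with $\|g(w,i)\|\le1$, which clipping can enforce. All vector norms are Euclidean.

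Step $t$ draws $B$ examples independently and uniformly. We write $x=(x_1,\dots,x_B)$ for their gradients at $w_{t-1}$, and $\mu$ for the mean of these gradients. Ordinary training sets $w_t=\Phi_t(w_{t-1},\mu)$ and evaluates $N=TB$ gradients in total.

Our mechanisms instead set $w_t=\Phi_t(w_{t-1},\hat g_t)$, where $\hat g_t$ is determined by $x$ and a public seed. A mechanism has *added variance* at most $V$ if, conditionally on earlier steps,
$$\mathbb E[\hat g_t\mid x]=\mu,\qquad \mathbb E\|\hat g_t-\mu\|^2\le V .$$
The variance of $\mu$ itself is of order $1/B$, so our target is $V=o(1/B)$.

### 3.2 The Spectral Profile

For a positive semidefinite matrix $\Sigma$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, let
$$\Gamma_\Sigma(r)=\operatorname{tr}\,\Sigma(I+r\Sigma)^{-1}=\sum_j\frac{\lambda_j}{1+r\lambda_j}.$$
Thus $r\Gamma_\Sigma(r)$ is the usual effective dimension at scale $1/r$. We write $\Gamma_x$ when $\Sigma=\frac1B\sum_i x_ix_i^\top$. The *profile of the task* is
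$$\Gamma(r)=\sup_w\Gamma_{\Sigma(w)}(r),\qquad \Sigma(w)=\frac1n\sum_{i=1}^n g(w,i)g(w,i)^\top .$$

Both $\Gamma(r)$ and $\Gamma_x(r)$ are at most $\min\{1,d/r\}$. For every $J$,
$$\Gamma(r)\le \frac Jr+\sup_w\sum_{j>J}\lambda_j(\Sigma(w)).$$
Hence uniformly vanishing eigenvalue tails give $\Gamma(r)\to0$ at a rate independent of $d$. If $\lambda_j=O(j^{-a})$ uniformly, with $a>1$, then $\Gamma(r)=O(r^{-(1-1/a)})$.

### 3.3 Designated Seeds and Threat Model

As in [1], a seed $\phi$ fixes all training randomness, and hence a *designated trajectory* $w_1,\dots,w_T$. For bounds on variance and expected cost, we model $\phi$ as independent randomness drawn after the task is fixed. The verifier follows the protocol, and tosses its own coins after receiving the certificate. It either rejects or outputs a trajectory.

**Definition 3.1 (Byzantine security).** A mechanism is *complete* if the honest certificate always yields the designated trajectory. It is *$\epsilon$-Byzantine-secure* if, for every task, seed and certificate, the verifier outputs a different trajectory with probability at most $\epsilon$.

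The prover may thus be unbounded, know the seed in advance, and collude with the task provider.

## 4 Basic Mechanism for Small Models

Fix a security parameter $\kappa\ge1$, a grid width $s\in(0,1]$, and a block size $\ell$ dividing $B$. Each batch is split into $K=B/\ell$ blocks.

A *frame* is a triple $(A,M,\nu)$, where $A\in\mathbb R^{r\times d}$ has rows of norm at most $1$, $M\in\mathbb R^{d\times r}$, and $\nu\in\mathbb R^d$. A *frame rule* computes it from the current state and the seed. The basic mechanism uses $r=d$ and the frame $(I,I,0)$. Section 5 changes only the frame rule.

At each step the seed also supplies a uniform shift $\tau\in[0,s)^r$, independent of the batch and the frame. For $c\in\mathbb R^r$, define its *rounding* and its *margin* by
$$Q(c)_j=s\left\lfloor\frac{c_j+\tau_j}{s}\right\rfloor,\qquad \Delta(c)=\min_j\operatorname{dist}(c_j+\tau_j,\,s\mathbb Z).$$
For fixed $c$, the coordinates of $Q(c)-c$ are independent, with mean zero and variance at most $s^2/4$.

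### 4.1 Generation of the Certificate

**Algorithm 1 (prover).** For $t=1,\dots,T$:

1. Compute the frame $(A,M,\nu)$ and the batch gradients at $w_{t-1}$.
2. For each block $k$, let $y_{t,k}\in[-1,1]^r$ be $A$ times the mean gradient of that block.
3. Set $c_t=\frac1K\sum_k y_{t,k}=A\mu$ and $q_t=Q(c_t)$.
4. Set $\hat g_t=\nu+M(q_t-A\nu)$ and $w_t=\Phi_t(w_{t-1},\hat g_t)$.

The certificate consists of the $TK$ *rows* $y_{t,k}$.

### 4.2 Verification

**Algorithm 2 (verifier).** Reject unless the certificate consists of $TK$ rows $\tilde y_{t,k}\in[-1,1]^r$. Set $\tilde w_0=w_0$. For $t=1,\dots,T$:

1. Compute the frame $(A,M,\nu)$ at $\tilde w_{t-1}$.
2. Set $\tilde c_t=\frac1K\sum_k\tilde y_{t,k}$ and $\tilde q_t=Q(\tilde c_t)$.
3. Set $\alpha_t=\lceil2\kappa/\Delta(\tilde c_t)\rceil$, with $\alpha_t=\infty$ if the margin is zero.
4. If $\alpha_t\ge K$, select all rows of this step. Otherwise select $\alpha_t$ rows independently and uniformly. Recompute the selected rows at $\tilde w_{t-1}$, and reject on any mismatch.
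5. Set $\tilde w_t=\Phi_t\big(\tilde w_{t-1},\,\nu+M(\tilde q_t-A\nu)\big)$.

Output $\tilde w_1,\dots,\tilde w_T$.

The prover controls the margin that the verifier sees. Zhao et al. warn, citing Goodhart's law, that a public criterion for suspicious steps invites forgeries designed to avoid it. Here a forgery with a large margin must contain many false rows.

**Lemma 4.1.** Let $c$ and $\tilde c$ be the averages of two lists of $K$ rows in $[-1,1]^r$. If $Q(c)\ne Q(\tilde c)$, then the fraction $f$ of positions where the lists differ satisfies $f>0$ and $f\ge\Delta(\tilde c)/2$.

An honest prover seldom has a small margin.

**Lemma 4.2.** On the honest certificate, and conditionally on earlier steps, the expected number of rows recomputed at a step is at most $1+\frac{4\kappa r}{s}(1+\ln K)$.

The proofs are in Appendix A.1. For the basic mechanism, take $\ell=1$ and $s=\sqrt{\eta/(dB)}$ with $\eta\in(0,1]$. The added variance is at most $\eta/(4B)$, and the verifier evaluates $O(\kappa d^{3/2}\sqrt{B/\eta}\,\log B)$ gradients per step in expectation. For fixed $\kappa$ and $\eta$, this is useful only up to $d\approx B^{1/3}$.

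## 5 Full Mechanism for Arbitrary Model Size

To remove the dependence on $d$, we use the prover only in directions where gradients are large. The verifier estimates the remaining directions from a small sample. Neither party needs to know these directions in advance.

At each step, the seed selects $r+m$ positions of the batch, independently and uniformly. The frame is defined as follows.

- The rows of $A$ are the first $r$ selected gradients, which we call *pilots*.
- $\nu$ is the mean of the other $m$ selected gradients.
- $M=A^\top(AA^\top+I)^{-1}$.

The verifier computes this frame itself, using $r+m$ gradients. With $P=MA$, the error of the estimate is
$$\hat g-\mu=(I-P)(\nu-\mu)+M\big(Q(A\mu)-A\mu\big).\tag{1}$$
The first term is the sampling error left after shrinking the directions spanned by the pilots. The second is the rounding error of only $r$ numbers.

**Lemma 5.1.** For every batch $x$, the estimate is unbiased and
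$$\mathbb E\|\hat g-\mu\|^2\le\Big(\frac2m+\frac{rs^2}{4}\Big)\Gamma_x(r).$$
After averaging over the batch, $\Gamma_x(r)$ may be replaced by $\Gamma(r)$.

The proof is in Appendix A.2. The sample mean $\nu$ alone has variance of order $1/m$. The certificate reduces this by a factor of order $\Gamma(r)$, which allows $m=o(B)$.

## 6 Theoretical Security and Efficiency Analysis

### 6.1 Byzantine Security

**Theorem 6.1.** With any frame rule, Algorithms 1–2 are complete and $e^{-\kappa}$-Byzantine-secure. Moreover, a certificate differing from the honest one in $k$ rows is accepted with probability at most $\exp(-\kappa\min\{1,k/K\})$.

The proof is in Appendix A.3. The error does not grow with $T$, because only the first wrong step needs to be caught. No spectral assumption is used.

### 6.2 Escaping the Trilemma

**Theorem 6.2 (Main Theorem).** Let $B=r^8$ for an integer $r\ge2$. Consider a task as in Section 3.1 with $\Gamma(r)\le\gamma$, where $\gamma\in(0,1]$. Run the full mechanism with $\ell=r^2$, $m=\lceil\sqrt\gamma B\rceil$ and $s=(rm)^{-1/2}$, and put
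$$\rho=\sqrt\gamma+\kappa B^{-1/16}\ln B .$$
The following hold with absolute implied constants.

1. **Security.** The mechanism is complete and $e^{-\kappa}$-Byzantine-secure.
2. **Fidelity.** The added variance is at most $3\sqrt\gamma/B$.
3. **Efficiency.** On the honest certificate, the verifier performs $T$ updates and, in expectation, $O(\rho N)$ gradient evaluations and $O(\rho Nd)$ other arithmetic operations. The prover performs $O(\rho Nd)$ operations beyond ordinary training. The certificate has $NB^{-1/8}$ scalars.
4. **Difficulty.** The honest prover evaluates $N$ gradients. A certificate accepted with probability greater than $e^{-\kappa}$ differs from the honest one in less than a $1/T$ fraction of its rows.

In particular, take any family of tasks with a common bound $\Gamma(r)\le\gamma(r)\to0$, and let $\kappa=B^{o(1)}$. Then $\rho=o(1)$ and the added variance is $o(1/B)$, uniformly in $d$, $n$ and $T$.

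The proof is in Appendix A.4, together with those of the next two corollaries. The first says that the standard convergence bound for SGD [29] keeps its leading constant.

**Corollary 6.3.** In Theorem 6.2, suppose that $g(w,i)$ has mean $\nabla F(w)$ and variance at most $\sigma_g^2$ over $i$, where $F$ is $L$-smooth and bounded below. For the update $w_t=w_{t-1}-\hat g_t/L$,
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(w_{t-1})\|^2\le\frac{2L\,(F(w_0)-\inf F)}{T}+\frac{\sigma_g^2+3\sqrt\gamma}{B}.$$

Taking $B=T=\sqrt N$ gives the usual $O(N^{-1/2})$ rate, so large batches are compatible with that rate.

For incentives, suppose the task is assigned to one prover. Following [1], correct work is costly and incorrect work is free. Each row that agrees with the honest certificate has its own cost in $[0,\beta]$, and every other row costs nothing. Acceptance pays $R$. The prover gains up to $U$ more if a wrong trajectory is accepted.

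**Corollary 6.4.** If $(1-e^{-\kappa})R>\beta TK+e^{-\kappa}U$, then the honest certificate has positive utility and is the unique optimal certificate. No stake is needed.

This addresses both gaps from Section 1. A forgery may make all later work free, and an outside interest $U$ increases the required $\kappa$ only logarithmically.

### 6.3 Succinct Proofs

The Verifier's Dilemma [1] arises because replay is expensive and verifiers prefer to skip it. We can move the replay to the prover, who then proves that Algorithm 2 accepts.

We assume collision-resistant hashing, pseudorandom functions, and an adaptively knowledge-sound SNARK for random-access computations, as in [30]. On statements of length $\mathrm{poly}(\kappa)$ about $t$-step computations, the SNARK must have proving time $t\cdot\mathrm{poly}(\kappa,\log t)$ and checking time $\mathrm{poly}(\kappa,\log t)$. The task is posted as a Merkle root, and its randomness is expanded from a short seed.

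**Theorem 6.5.** Make these assumptions, and consider tasks of size and running time polynomial in $\kappa$ such that:

- $\Gamma(r)=O(r^{-b})$ for a constant $b>0$;
- gradients have fixed-point coordinates of at most $\kappa$ bits;
- drawing an example, evaluating its gradient and accumulating it takes time $C\ge d$;
- the code, the state, one example and one update each have size or cost $O(C)$.

There is a constant $c_0$ with the following property. If $B\ge\kappa^{c_0}$ is a power of $256$, then the statement "$w$ is the designated final state" has a three-message public-coin argument with negligible soundness error. The prover's expected time, **including training**, is $(1+o(1))NC$. Checking takes time $\mathrm{poly}(\kappa)$ after hashing $w$.

The proof is in Appendix A.5. The single challenge can come from a randomness beacon, so no other party evaluates a gradient.

## 7 The Optimal Trade-off between Auditing and Variance

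We now count only gradient evaluations. Replacing the grid by a random partition that is equally stable in all directions lets us use $m$ pilots with about $m$ audits.

**Theorem 7.1.** Let $m\ge1$ and $B\ge2$ be integers, and let $\Lambda=\sqrt{2\kappa+2\ln(4B^2T)}$. There is a complete one-message mechanism with these properties.

1. For every batch $x$, its estimate is unbiased and
$$\mathbb E\|\hat g-\mu\|^2\le\frac{3\Gamma_x(m)}{m}\le\frac{3\min\{d,m\}}{m^2}.$$
2. On the honest certificate, the verifier evaluates $O(\kappa\Lambda m\log B)$ gradients per step in expectation.
3. For each task, with probability at least $1-e^{-\kappa}$ over the seed, no certificate yields a wrong trajectory with probability greater than $e^{-\kappa}$.

The construction is in Appendix A.6. Its certificate lists all gradients, and we claim no bound on its running time. Neither interaction nor bias can improve it substantially.

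**Theorem 7.2.** Let $m\ge1$ be an integer and $B\ge40m$. Let $f_\phi(x)$ be any seeded estimate of the mean of $B$ vectors in the unit ball of $\mathbb R^d$. Consider an interactive protocol, with unlimited computation and communication, whose verifier accesses $x$ by querying its entries $x_i$. Suppose that for every $x$, with probabilities taken over the seed and the coins:

- with the honest prover, the verifier makes at most $m$ queries in expectation and outputs $f_\phi(x)$ with probability at least $0.99$;
- with any prover, it accepts a different value with probability at most $0.01$.

Then some $x$ satisfies
$$\mathbb E\|f_\phi(x)-\mu\|^2\ge10^{-6}\,\frac{\min\{d,m\}}{m^2}.$$

The proof is in Appendix A.7. For a single step, the two theorems have three consequences.

- **The update must be modified.** Certifying the exact batch mean requires $\Omega(B)$ queries.
- **Some restriction on the gradients is necessary.** If $d\ge m$, the prover cannot improve the worst-case error of the verifier's own sample mean by more than a constant factor.
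- **The threshold is $d\approx B$.** Achieving $o(B)$ queries and added variance $o(1/B)$ on all batches requires $d=o(B)$. For constant $\kappa$, it is possible when $d=o(B/\log^3B)$.

## 8 Discussion

Byzantine security for PoL does not require a theory of how errors propagate through non-convex training. Rounding makes each step exactly checkable, so no error propagates. The cost of checking depends on the effective dimension of the gradients relative to the batch size.

The results have limits. We ran no experiments, and the unoptimized exponent $1/16$ makes Theorem 6.2 vacuous at present-day batch sizes. Difficulty is an accounting statement, as in [1]: we do not prove that the certificate rows of a particular network are computationally hard. Our lower bound concerns black-box estimation of a batch mean, and does not cover protocols that inspect the gradient circuit.

The main open problem is to attain Theorem 7.1 in polynomial time. This appears closely related to finding efficiently computable partitions with small surface area [21].

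## References

[1] Z. Zhao, Z. Fang, X. Wang, X. Chen, H. Su, H. Xiao, Y. Zhou. Proof-of-Learning with Incentive Security. arXiv:2404.09005.

[2] H. Jia et al. Proof-of-Learning: Definitions and Practice. IEEE S&P, 2021.

[3] R. Zhang et al. "Adversarial Examples" for Proof-of-Learning. IEEE S&P, 2022.

[4] C. Fang et al. Proof-of-Learning is Currently More Broken Than You Think. IEEE EuroS&P, 2023.

[5] W. Cao, M. Doger, S. Ulukus. SEDULity: A Proof-of-Learning Framework for Distributed and Secure Blockchains with Efficient Useful Work. arXiv:2512.13666.

[6] H. Liu, P. Sharma. Training Witnesses: Trusting the Training without Trusting the Trainer. arXiv:2609.33915.

[7] A. Nguyen, D. Gresham, G. Dagher, M. Long. SciCheck: A Framework for Verifying the Integrity of Deep Learning Training. arXiv:2611.09889.

[8] L. Ge et al. Towards TEE-Certified DP: Verifiable Differentially Private Training on Legacy GPUs. arXiv:2609.20532.

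[9] M. Srivastava, S. Arora, D. Boneh. Optimistic Verifiable Training by Controlling Hardware Nondeterminism. NeurIPS, 2024.

[10] A. Arun et al. Verde: Verification via Refereed Delegation for Machine Learning Programs. Preprint, 2025.

[11] J. Donaghy et al. OPEN-1B: A Fully Auditable Training Run. arXiv:2609.17380.

[12] K. Abbaszadeh, C. Pappas, J. Katz, D. Papadopoulos. Zero-Knowledge Proofs of Training for Deep Neural Networks. ACM CCS, 2024.

[13] J. Thaler. Time-Optimal Interactive Proofs for Circuit Evaluation. CRYPTO, 2013.

[14] I. Komargodski, O. Weinstein. Proofs of Useful Work from Arbitrary Matrix Multiplication. Preprint, 2025.

[15] F. Ergün, R. Kumar, R. Rubinfeld. Fast Approximate Probabilistically Checkable Proofs. Information and Computation, 2004.

[16] G. Couteau, N. Melissaris, T. Paris. Interactive Proofs of Proximity for Model Evaluation. arXiv:2609.32007.

[17] M. Ngo, M. P. Kim. Publicly-Verifiable Certificates for Statistical Algorithms. arXiv:2607.15528.

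[18] S. Goldwasser, O. Grossman, D. Holden. Pseudo-deterministic Proofs. arXiv:1706.04641.

[19] M. Saks, S. Zhou. $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. JCSS, 1999.

[20] R. Impagliazzo, R. Lei, T. Pitassi, J. Sorrell. Reproducibility in Learning. STOC, 2022.

[21] M. Hopkins, R. Impagliazzo, D. Kane, S. Liu, C. Ye. Replicability in High Dimensional Statistics. arXiv:2406.02628.

[22] S. Gupta, A. Agrawal, K. Gopalakrishnan, P. Narayanan. Deep Learning with Limited Numerical Precision. ICML, 2015.

[23] P. B. Stark. Super-Simple Simultaneous Single-Ballot Risk-Limiting Audits. EVT/WOTE, 2010.

[24] J.-C. Deville, C.-E. Särndal. Calibration Estimators in Survey Sampling. JASA, 1992.

[25] D. Yu, H. Zhang, W. Chen, T.-Y. Liu. Do Not Let Privacy Overbill Utility: Gradient Embedding Perturbation for Private Learning. ICLR, 2021.

[26] J. Mourtada, L. Rosasco. An Elementary Analysis of Ridge Regression with Random Design. Comptes Rendus Mathématique, 2022.

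[27] C. Maddison, D. Tarlow, T. Minka. A* Sampling. NeurIPS, 2014.

[28] C. T. Li, A. El Gamal. Strong Functional Representation Lemma and Applications to Coding Theorems. IEEE Trans. Information Theory, 2018.

[29] S. Ghadimi, G. Lan. Stochastic First- and Zeroth-Order Methods for Nonconvex Stochastic Programming. SIAM J. Optimization, 2013.

[30] N. Bitansky, R. Canetti, A. Chiesa, E. Tromer. Recursive Composition and Bootstrapping for SNARKs and Proof-Carrying Data. STOC, 2013.

## Appendix A: Omitted Proofs

### A.1 Proofs of Lemmas 4.1 and 4.2

**Lemma 4.1.** For some $j$, the numbers $c_j+\tau_j$ and $\tilde c_j+\tau_j$ lie in different grid cells. They are therefore distinct, and the closed interval between them contains a multiple of $s$. Hence $|c_j-\tilde c_j|$ is positive and at least $\Delta(\tilde c)$. All entries lie in $[-1,1]$, so $|c_j-\tilde c_j|\le2f$. ∎

**Lemma 4.2.** If $X\ge0$ satisfies $\Pr[X>u]\le a/u$ for all $u>0$, and $a,K\ge1$, then
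$$\mathbb E\min\{K,X\}\le1+\int_1^K\frac au\,du\le a(1+\ln K).\tag{2}$$

Condition on the earlier steps, the batch and the frame. Then $c_t$ is fixed, and each $\operatorname{dist}(c_{t,j}+\tau_j,s\mathbb Z)$ is uniform on $[0,s/2]$. A union bound gives
$$\Pr\Big[\frac{2\kappa}{\Delta(c_t)}>u\Big]\le\frac{4\kappa r}{su}.$$
At most $1+\min\{K,2\kappa/\Delta(c_t)\}$ rows are recomputed. Apply (2) with $a=4\kappa r/s$. ∎

### A.2 Proof of Lemma 5.1

Fix $x$. Let $a_1,\dots,a_r$ be the pilots and $G=A^\top A=\sum_ja_ja_j^\top$. The singular value decomposition of $A$ gives
$$P=G(I+G)^{-1},\qquad I-P=(I+G)^{-1},\qquad \|M\|_F^2=\operatorname{tr}G(I+G)^{-2}\le\operatorname{tr}P .$$
The function $\psi(X)=\operatorname{tr}X(I+X)^{-1}=d-\operatorname{tr}(I+X)^{-1}$ is concave on positive semidefinite matrices. By Jensen's inequality,
$$\mathbb E\operatorname{tr}P=\mathbb E\,\psi(G)\le\psi(\mathbb EG)=r\,\Gamma_x(r).\tag{3}$$

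Let $a$ be one more uniform sample from $x$. Put $G'=G+aa^\top$ and $u=a^\top(I+G)^{-1}a\in[0,1]$. The Sherman–Morrison formula gives
$$a^\top(I+G')^{-1}a=\frac u{1+u}\ge\frac u2 .$$
The $r+1$ samples are exchangeable, so the left side has expectation
$$\frac{\mathbb E\,\psi(G')}{r+1}\le\Gamma_x(r+1)\le\Gamma_x(r).$$
Since $\|(I-P)a\|^2=a^\top(I+G)^{-2}a\le u$, we obtain $\mathbb E\|(I-P)a\|^2\le2\Gamma_x(r)$. The vector $\nu$ averages $m$ samples with mean $\mu$, independent of each other and of $P$. Therefore
$$\mathbb E\|(I-P)(\nu-\mu)\|^2\le\frac{2\Gamma_x(r)}m .\tag{4}$$

The first term of (1) has mean zero given $A$. The second has mean zero given $(A,\nu)$, and conditional second moment at most $\frac{s^2}4\|M\|_F^2$. So the estimate is unbiased and the cross term vanishes. Now (3) and (4) give the stated bound.

Finally, $\Gamma_\Sigma(r)=\psi(r\Sigma)/r$ is concave in $\Sigma$. Averaging over the batch at state $w$ gives $\mathbb E\,\Gamma_x(r)\le\Gamma_{\Sigma(w)}(r)\le\Gamma(r)$. ∎

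### A.3 Proof of Theorem 6.1

On the honest certificate, induction gives $\tilde w_t=w_t$, and every check passes.

Now fix a task, a seed and a well-formed certificate. Running Algorithm 2 without its checks defines all of $\tilde c_t,\tilde q_t,\tilde w_t,\alpha_t$. These quantities do not depend on the verifier's coins.

**Case 1: $\tilde q_t\ne q_t$ for some $t$.** Take the first such $t$. By induction $\tilde w_{t-1}=w_{t-1}$, so the verifier has the honest frame, and any row it recomputes equals the honest row. By Lemma 4.1, the fraction $f$ of false rows at this step is positive and at least $\Delta(\tilde c_t)/2$. A full check rejects with certainty. A sampled check passes with probability
$$(1-f)^{\alpha_t}\le e^{-f\alpha_t}\le e^{-\kappa}.$$

**Case 2: $\tilde q_t=q_t$ for all $t$.** Then $\tilde w_t=w_t$ for all $t$, so no wrong trajectory can be output. Let $f_t$ be the fraction of false rows at step $t$. Margins are at most $s/2\le1/2$, so $\alpha_t\ge\kappa$, and step $t$ passes with probability at most $e^{-\kappa f_t}$. Different steps use independent coins, and $\sum_tf_t=k/K$. The acceptance probability is thus at most $e^{-\kappa k/K}$.

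The two cases give both claims. ∎

### A.4 Proofs of Theorem 6.2 and Its Corollaries

**Theorem 6.2.** Items 1 and 4 follow from Theorem 6.1, since there are $TK$ rows and the frame uses gradients from the batch. By Lemma 5.1, the added variance is at most $9\gamma/(4m)\le3\sqrt\gamma/B$. This is item 2.

For item 3, note that $m\le B=r^8$, so $r/s=r^{3/2}m^{1/2}\le r^{11/2}$. By Lemma 4.2, the verifier's expected number of gradients per step is at most
$$r+m+r^2\big(1+4\kappa r^{11/2}(1+\ln B)\big)=O\big(\sqrt\gamma B+\kappa B^{15/16}\ln B\big)=O(\rho B).$$
A recomputed row needs $O(\ell d+rd)=O(\ell d)$ further operations, which is $O(d)$ per gradient. Each step has $Kr=B^{7/8}$ certificate entries. Computing $\nu$ and applying $M$ take $O(md+r^2d+r^3)$ operations. The prover also multiplies $K$ block means by $A$, at cost $O(Krd)$. Each of these terms is $O(\rho Bd)$. ∎

**Corollary 6.3.** Given the past, $\hat g_t$ has mean $\nabla F(w_{t-1})$ and variance at most $v=(\sigma_g^2+3\sqrt\gamma)/B$. Smoothness gives
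$$\mathbb EF(w_t)\le\mathbb EF(w_{t-1})-\frac1{2L}\mathbb E\|\nabla F(w_{t-1})\|^2+\frac v{2L}.$$
Sum over $t$ and rearrange. ∎

**Corollary 6.4.** Honesty earns at least $R-\beta TK>0$. A certificate in Case 1 of Appendix A.3 earns at most $e^{-\kappa}(R+U)<R-\beta TK$.

A certificate in Case 2 with $k\ge1$ false rows saves at most $\beta k$. Put $u=\min\{1,k/K\}\ge k/(TK)$. By concavity, its expected loss of reward is at least
$$R(1-e^{-\kappa u})\ge uR(1-e^{-\kappa})>u\beta TK\ge\beta k .\qquad∎$$

### A.5 Proof of Theorem 6.5

**Exact arithmetic.** Use the parameters of Theorem 6.2, with $s$ rounded down to a power of two. If gradients have $p\ge1$ fractional bits, all honest rows and their averages have entries in $h\mathbb Z$, where $h=2^{-2p}/B$. Require certificate entries to lie in $h\mathbb Z$.

Draw each $\tau_j$ uniformly from the odd multiples of $h/2$ in $[0,s)$. Rounding remains exactly unbiased, and $\Pr[\operatorname{dist}(c_j+\tau_j,s\mathbb Z)<u]\le4u/s$. So Theorem 6.2 changes only in the constants of item 3.

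The estimate $\hat g_t$ is rational. It can be computed exactly with $O(r^3+r^2d)$ operations on numbers of $O(r(p+\log B))$ bits, which takes time $B^{5/8}d\cdot\mathrm{poly}(\kappa)$. Any later truncation is part of $\Phi_t$. Expanding the seed pseudorandomly changes expected running times negligibly. It does not affect security, which holds for every seed.

**Protocol.**

1. The prover sends hashes of the certificate $\pi$ and of $w$. The verifier checks the second hash.
2. The verifier sends a random key for a pseudorandom function.
3. The prover gives a SNARK of knowledge of $\pi$ and the required Merkle openings. The statement is that $\pi$ has the announced hash, and that Algorithm 2, with coins derived from the key, accepts $\pi$ and ends in a state with the announced hash.

**Cost.** By Theorem 6.2, the computation being proved has expected length $\rho NC\cdot\mathrm{poly}(\kappa)$, including hashing and authentication. Its length is always polynomial in $\kappa$. So all of the prover's extra work takes expected time $\rho NC\cdot\kappa^{c_1}$, for a constant $c_1$ that does not depend on the task or on $B$. Here
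$$\rho=O\big(B^{-b/16}+\kappa B^{-1/16}\ln B\big).$$
For large enough $c_0$, we have $\rho\kappa^{c_1}=o(1)$.

**Soundness.** Suppose an efficient adversary gets a wrong $w$ accepted with probability $\epsilon$. The SNARK extractor then also yields a valid witness with probability $\epsilon'\ge\epsilon-\mathrm{negl}(\kappa)$.

Run the adversary and extractor twice, with the same first message and independent challenges. By Cauchy–Schwarz, both runs succeed with probability at least $\epsilon'^2$. Unless a hash collision occurs, both runs open the true task data and yield the same certificate $\pi$, whose final state is $w$.

The first extracted certificate is independent of the second challenge. By Theorem 6.1 and pseudorandomness, it yields a wrong final state under that challenge with probability at most $e^{-\kappa}+\mathrm{negl}(\kappa)$. Hence $\epsilon'^2$ is negligible, and so is $\epsilon$. ∎

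### A.6 Proof of Theorem 7.1

**The partition.** Let $\sigma=1/m$. At each step, the seed supplies an independent Poisson process of points $p=(y_p,h_p)\in\mathbb R^d\times\mathbb R$, with intensity $(2\pi\sigma^2)^{-d/2}e^{-h}\,dy\,dh$. The *score* of $p$ at $z$ is
$$S_z(p)=h_p-\frac{\|y_p-z\|^2}{2\sigma^2}.$$
For each integer $u$, the expected number of points with $\sup_{\|z\|\le1}S_z(p)\ge u$ is finite. So, almost surely, every $z$ in the unit ball has a highest-scoring point $p(z)$ and a runner-up. Ties are broken lexicographically. Define the *depth* of a point and the *gap* by
$$D_z(p)=S_z(p(z))-S_z(p),\qquad \Delta(z)=\min_{p\ne p(z)}D_z(p).$$
Call a batch $x$ with mean $z$ *regular* if
$$|\langle y_p-z,\,x_i\rangle|\le\sigma\big(\Lambda+D_z(p)\big)\quad\text{for all }p\text{ and }i.\tag{5}$$

**The mechanism.** Form $P$ and $\nu$ as in Section 5, with $r=m$, and set
$$\hat g=\nu+P\,(y_{p(\mu)}-\nu).$$
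The certificate lists every batch gradient. Given a claimed batch $\tilde x$ with mean $\tilde\mu$, the verifier first checks that all entries lie in the unit ball. It then sets
$$\alpha=\big\lceil\kappa m\,(1+4\Lambda/\Delta(\tilde\mu))\big\rceil,$$
with $\alpha=\infty$ if the gap is zero. If $\tilde x$ is irregular or $\alpha\ge B$, it checks all entries. Otherwise it checks $\alpha$ independent uniform entries. It computes $P$ and $\nu$ itself, and updates its state using $p(\tilde\mu)$. Completeness is immediate.

**Distribution for a fixed batch.** The map $(y,h)\mapsto(y-\mu,S_\mu)$ has Jacobian $1$. It produces a Poisson process with intensity $\mathcal N(0,\sigma^2I)\otimes e^{-S}dS$. So the values $e^{-S}$, in increasing order, are the arrival times $E_1<E_2<\cdots$ of a unit-rate Poisson process. They carry independent Gaussian marks $y_p-\mu$. This has three consequences.

(a) $y_{p(\mu)}\sim\mathcal N(\mu,\sigma^2I)$.

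(b) The gap is $\ln(E_2/E_1)$, and $E_1/E_2$ is uniform on $[0,1]$. Hence $\Pr[\Delta(\mu)\le u]=1-e^{-u}\le u$.

(c) Given $E_1$, the depths of the other points have intensity $E_1e^D\,dD$ on $D>0$. We have $\mathbb EE_1=1$ and $\Lambda\ge2$. By the Gaussian tail bound, the expected number of violations of (5) is at most
$$2B\Big(e^{-\Lambda^2/2}+\int_0^\infty e^{D-(\Lambda+D)^2/2}\,dD\Big)\le2Be^{-\Lambda^2/2}\Big(1+\frac1{\Lambda-1}\Big)\le\frac{e^{-\kappa}}{BT}.$$

**Variance.** We have $\hat g-\mu=(I-P)(\nu-\mu)+P(y_{p(\mu)}-\mu)$. Given $P$, the two terms are independent and centered. By (a), (3), (4) and $\operatorname{tr}P^2\le\operatorname{tr}P$, the second moment is at most
$$\frac{2\Gamma_x(m)}m+\sigma^2m\,\Gamma_x(m)=\frac{3\Gamma_x(m)}m .$$

**Cost.** Computing $P$ and $\nu$ takes $2m$ gradients. By (c), irregular batches contribute at most $1$ in expectation. By (b) and (2), the remaining checks contribute at most $1+\kappa m+4\kappa\Lambda m(1+\ln B)$.

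**Security.** Each designated batch is independent of its own step's Poisson process. By (c), all $T$ designated batches are regular except with probability $e^{-\kappa}$. Fix such a seed and a certificate that induces a wrong trajectory.

Consider the first step at which the claimed winner $\tilde p=p(\tilde\mu)$ differs from the designated winner $p=p(\mu)$. The verifier enters this step in the designated state, so a full check rejects. We may therefore assume that $\tilde x$ is regular and $\Delta(\tilde\mu)>0$. Put
$$v=y_{\tilde p}-y_p,\qquad D=D_\mu(\tilde p)\ge0,\qquad \tilde D=D_{\tilde\mu}(p)\ge\Delta(\tilde\mu).$$
The function $z\mapsto S_z(\tilde p)-S_z(p)$ is affine with gradient $v/\sigma^2$. It equals $\tilde D$ at $\tilde\mu$ and $-D$ at $\mu$. Hence
$$D+\tilde D=\langle v,\tilde\mu-\mu\rangle/\sigma^2 .$$
Applying (5) to both points and both batches gives, for every $i$,
$$|\langle v,x_i\rangle|\le\sigma(2\Lambda+D),\qquad|\langle v,\tilde x_i\rangle|\le\sigma(2\Lambda+\tilde D).$$
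If a fraction $f$ of the entries is false, then $D+\tilde D\le f\,(4\Lambda+D+\tilde D)/\sigma$. Since $u\mapsto u/(4\Lambda+u)$ is increasing,
$$f\ge\frac{\sigma(D+\tilde D)}{4\Lambda+D+\tilde D}\ge\frac{\sigma\Delta(\tilde\mu)}{4\Lambda+\Delta(\tilde\mu)}\ge\frac\kappa\alpha .$$
The step therefore passes with probability at most $e^{-\kappa}$. ∎

### A.7 Proof of Theorem 7.2

Put $k=\min\{d,m\}$, $b=\lfloor B/k\rfloor$ and $h=\lfloor B/(40m)\rfloor$. Then
$$b\ge\frac B{2k},\qquad \frac B{80m}\le h\le\frac b2 .$$

**The hard distribution.** Take $k$ disjoint groups of $b$ positions. Independently for each group $j$, draw $N_j$ uniformly from $\{0,\dots,b\}$, and set a uniformly random $N_j$-subset of the group to the basis vector $e_j$. All other entries of $x$ are zero.

Let $m_j$ be the expected number of queries to group $j$ in the honest run. Since $\sum_jm_j\le m$, at least $k/2$ groups have $m_j\le2m/k$. Fix such a group.

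**A change that is seldom noticed.** The event $\mathcal E=\{N_j\ge b/2\}$ has probability at least $1/2$. On $\mathcal E$, choose $h$ of the nonzero entries of group $j$ uniformly, independently of the run, and set them to zero. Call the result $x'$. The probability that $\mathcal E$ holds and the honest run on $x$ queries a changed entry is at most
$$m_j\cdot\frac h{b/2}\le\frac{8mh}B\le0.2 .$$

Now run the honest prover for $x$ against the input $x'$, with the same seed and coins. Unless a changed entry is queried, the two runs have the same output. Completeness on $x$ and soundness on $x'$ give
$$\Pr[\mathcal E\text{ and }f_\phi(x)=f_\phi(x')]\ge0.5-0.2-0.01-0.01\ge\tfrac14 .$$

**The resulting error.** Let $\mathrm{err}_j(x)$ be the $j$-th coordinate of $f_\phi(x)-\mu(x)$. On the event above, $\mathrm{err}_j(x)$ and $\mathrm{err}_j(x')$ differ by $h/B$, so their squares sum to at least $h^2/(2B^2)$.

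Restricted to $\mathcal E$, the law of $x'$ is dominated by the law of $x$. Indeed, each possible count $N_j-h$ has probability $1/(b+1)$, the nonzero positions are uniform given the count, and the other groups are unchanged. Both inputs are independent of the seed. Therefore
$$2\,\mathbb E\,\mathrm{err}_j(x)^2\ge\frac14\cdot\frac{h^2}{2B^2}\ge\frac1{8\cdot6400\,m^2}.$$
Summing over at least $k/2$ groups gives
$$\mathbb E\|f_\phi(x)-\mu(x)\|^2\ge\frac{k}{204800\,m^2}.$$
Some fixed $x$ has error at least this average. ∎
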